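# How Much Can an Exact Inner Solver Help AutoAI? The Minimax Query Exponent for Smooth Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A-BAD-BO (Chen, Foo & Low, 2024) optimizes a system with $d$ parameters by searching over the local losses of its $n$ machine learning (ML) components. An inner subroutine looks for the best parameters having the proposed local losses. We ask how much this approach could gain if the subroutine were *exact* and cost one query. We consider noiseless system losses with $s\ge3$ bounded derivatives and an interior minimizer, and smooth local losses with nondegenerate critical points. For fixed $d>n$, we show that the number of system evaluations and exact inner solves needed for accuracy $\varepsilon$ is $\varepsilon^{-E+o(1)}$, where $E$ is the value of an explicit max–min problem. For one ML component,

$$E=\frac12-\frac{s-2}{2s}\cdot\frac{\binom{s-2}{d-1}}{\sum_{j=0}^{d-1}\binom{s-1}{j}}.$$

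Inner solves alone give exponent $n/2$, whatever the value of $s$. This is optimal if and only if $d\ge ns$. For $n<d<ns$, combining the two kinds of query is polynomially better than using either alone.

## 1. Introduction

A system containing ML and black-box components has a loss $L(\theta)$ that can be evaluated but has no known formula. Each ML component also has a known *local loss*, and together these form a vector $\ell(\theta)\in\mathbb R^n$. Chen et al. (2024) call the minimization of $L$ the *AutoAI* problem and rewrite it as

$$\min_{\boldsymbol\ell}f(\boldsymbol\ell),\qquad f(\boldsymbol\ell)\triangleq\min\{L(\theta):\ell(\theta)=\boldsymbol\ell\}.$$

Their algorithm, A-BAD-BO, applies Bayesian optimization to $f$ and estimates the inner minimum by sampling. DUET (Chen et al., 2025) uses the same decomposition for training data mixtures. The analysis of A-BAD-BO assumes that $f$ has bounded norm in a reproducing kernel Hilbert space (RKHS) and that the sampled losses follow a prescribed law. We instead assume smoothness of the system itself and allow an exact inner solver. The resulting lower bound applies to every improvement of the subroutine, the surrogate model or the acquisition function.

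Two standard arguments give upper bounds. Evaluating $L$ alone takes $\Theta(\varepsilon^{-d/s})$ queries (Nemirovski & Yudin, 1983; Novak, 1988). A minimum of smooth functions is semiconcave (Cannarsa & Sinestrari, 2004), which suggests a grid of about $\varepsilon^{-n/2}$ inner solves. In the other direction, the usual bump hidden in a flat function gives a lower bound of only $\varepsilon^{-n/s}$, because one inner solve inspects a whole level set. These arguments leave the exponent between $n/s$ and $\min\{d/s,n/2\}$.

The closest work in method is that of Wang et al. (2018). They eliminate regions using local polynomial fits and prove lower bounds by perturbing a known reference function. They use noisy point evaluations only, as do Paquier et al. (2026). Recent sharp bounds for bilevel optimization (Zhang et al., 2026; Wu et al., 2026) concern stationary points under stochastic gradient access. Hazan & Koren (2016) combine evaluation and optimization oracles for finite games and expert classes. To our knowledge, the combined complexity of global smooth optimization has not been determined. Our contributions are as follows:

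- We determine the exponent for all $d>n\ge1$ and integers $s\ge3$, under the assumptions of Sec. 2.2 (Theorem 4.1). The lower bound uses a random hierarchy of thin valleys. The upper bound uses a new algorithm, *Refine-Then-Level* (Sec. 3).
- We evaluate the exponent in closed form when $n=1$, when $d\le2n$, and when $d\ge ns$ (Theorem 4.2).
- We show that searching over local losses alone attains the optimal exponent exactly when $d\ge ns$, and derive a regret lower bound that covers A-BAD-BO (Sec. 5).

Our construction borrows the nested-cube idea of Whitney (1935). Our upper bound follows Yomdin's (1983) approach of combining polynomial approximation with semialgebraic geometry. It also uses the touching-paraboloid argument from elliptic equations (Caffarelli & Cabré, 1995).

## 2. Preliminaries

### 2.1. Semialgebraic sets

We write $|A|$ for the Lebesgue measure of a set and $\phi'$ for the Jacobian matrix of a map. The product of the $i$ largest singular values of a matrix $M$ is $[M]_i$. It satisfies $[MN]_i\le[M]_i[N]_i$.

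Call a set or map *tame* if it is semialgebraic and the ambient dimension and the number and degrees of its defining polynomials are bounded in terms of $d,s$. The coefficients are unrestricted. We use three standard facts, with constants $C$ depending only on those bounds.

**(F1)** Tameness is preserved by first-order definitions of bounded length. A tame set has at most $C$ connected components. In a tame family, the component of a fibre containing a given point again forms a tame family, and a point of each nonempty fibre can be selected by a tame map. Tame maps are $C^1$ outside a null set (van den Dries, 1998).

**(F2)** If $U\subset\mathbb R^i$ and $\phi:U\to\mathbb R^i$ is tame, then $\int_U|\det\phi'|\le C|\phi(U)|$. This is the area formula, since regular points are isolated in their fibres. By Cauchy–Binet, a tame map $\Phi:U\to[-1,1]^k$ therefore satisfies $\int_U[\Phi']_i\le C$.

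**(F3)** A bounded tame set $A\subset\mathbb R^d$ meets at most

$$C\Big(1+\sum_{i=1}^d\delta^{-i}\sup_{\Pi}|\Pi A|\Big)$$

cubes of a grid of side $\delta$. The supremum is over orthogonal projections onto $i$-dimensional subspaces. This follows from the covering bound by Vitushkin variations (Yomdin & Comte, 2004, Theorem 3.5) and the component bound in (F1).

### 2.2. Problem setting

Let $\theta=(\theta^{(1)},\dots,\theta^{(n)})\in\Theta=[0,1]^d$, with $d>n$, and let $\ell(\theta)=(l_1(\theta^{(1)}),\dots,l_n(\theta^{(n)}))$. Each $l_i$ is known, is $C^\infty$, and has only nondegenerate critical points. Full-rank least squares and ridge-regularized logistic regression are examples.

For an integer $s\ge3$, let $\mathcal F_s$ consist of the $L\in C^s(\Theta)$ that have all partial derivatives of order at most $s$ bounded by $1$ and have a global minimizer in $[1/4,3/4]^d$. Two queries are available at unit cost:

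- A **system query** at $\theta$ returns $L(\theta)$.
- A **level query** at $\boldsymbol\ell\in\ell(\Theta)$ returns $f(\boldsymbol\ell)$ and the set of minimizers of the inner problem.

Our algorithms use only one arbitrary minimizer from each answer. Local training is free, since $\ell$ is known. In particular, the subroutine of A-BAD-BO with sampling size $k$ costs $k$ system queries.

Let $N(\varepsilon)$ be the smallest query budget with which a randomized algorithm, for every $L\in\mathcal F_s$, outputs $\hat\theta$ satisfying $L(\hat\theta)\le\min L+\varepsilon$ with probability at least $2/3$. All asymptotics are as $\varepsilon\to0$, with $d$, $s$ and $\ell$ fixed.

Put $q=s/2$. For a *profile* $a\in[0,1]^d$ and $t\in[0,1]$, define

$$\mu_j(t)=\big(qt-(q-1)|t-a_j|\big)_+,\qquad D_a(t)=\sum_{j=1}^d\big(1-\max\{a_j,t\}\big).$$

Let $V_a(t)$ be the sum of the $n$ largest $\mu_j(t)$, and let $F_a=D_a+V_a$. For $d\ge n$, set

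$$E=E(n,d,s)\triangleq\frac1s\max_{a\in[0,1]^d}\ \min_{t\in[0,1]}F_a(t).\tag{1}$$

## 3. Introducing Refine-Then-Level

Fix an integer $J$. Take a large integer $K$ and put $R=K^J$. Constants $c,C>0$ may depend on $d,s,J,\ell$. We write $u\lesssim v$ for $u\le C(\log R)^Cv$, and $u\approx v$ when both directions hold.

### 3.1. Problem reparameterization

Let $\pi:\mathbb R^d\to\mathbb R^n$ be the projection onto the first $n$ coordinates.

**Lemma 3.1.** *There are $O(\log^nR)$ charts $\Psi:[-2,2]^d\to\Theta$, with derivatives up to order $s$ bounded by $C$, such that $\ell(\Psi(z))$ depends only on $\pi z$. Every point of $[1/4,3/4]^d$ is within $CR^{-s}$ of some $\Psi([-1,1]^d)$.*

The proof is in App. A.1. In each chart, define

$$g(z)=R^s\big(L(\Psi(z/R))-\min L\big),\qquad z\in[-2R,2R]^d.$$

Then $g\ge0$ and $|\nabla^kg|\le CR^{s-k}$ for $1\le k\le s$. In some chart there is a point $z_0\in[-R,R]^d$ with $g(z_0)\le C$. A level query "at $x=\pi z$" means a query at $\ell(\Psi(z/R))$. It returns a loss of at most $\min L+R^{-s}g(z)$.

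Tile $[-3R/2,3R/2]^d$ by $3^d$ root cubes of side $R$. Divide each cube into $K^d$ children, down to side $1$. On a cube $Q$ of side $\rho$, tensor-product interpolation from $s^d$ system queries gives a polynomial $p_Q$ with

$$|\nabla^k(p_Q-g)|\le C\rho^{s-k}\qquad(k=1,2)\tag{2}$$

within distance $2$ of $Q$. This follows from Taylor's theorem, because the interpolation reproduces polynomials of degree less than $s$. We use only derivatives of $p_Q$, so the unknown constant $\min L$ plays no role.

### 3.2. Brief algorithm description

The algorithm refines promising cubes by system queries, stops at side $\rho=R^t$, and then makes random level queries. The following heuristic explains (1).

Suppose $g$ is quadratic near its minimum, with eigenvalues $\lambda_j=R^{(s-2)a_j}$. Its near-optimal set has widths $\tau_j=\lambda_j^{-1/2}$. By (2), a fit at side $\rho$ locates the minimum in direction $j$ to within $\min\{\rho,\rho^{s-1}/\lambda_j\}$. Refinement therefore branches in direction $j$ only while $t>a_j$, and it retains about $R^{D_a(t)}$ cubes.

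The remaining uncertainty in direction $j$ spans $R^{\mu_j(t)}$ widths. A level query needs only $n$ coordinates to be right, so about $R^{V_a(t)}$ queries per cube suffice. The system chooses $a$ and the algorithm chooses $t$.

In general, the near-optimal set may be curved and the Hessian at the minimum may vanish. The next subsection replaces the eigenvalues by a description that covers these cases.

### 3.3. Candidate sets

Let $\Lambda$ be a sufficiently large power of $\log R$. A *type* consists of:

- an ordering of the $d$ coordinates;
- widths $\tau_1,\dots,\tau_d\in[R^{1-q}/\Lambda,\,2]$, each a power of two;
- a volume $\sigma\in[R^{-sn},R]$, also a power of two.

There are $\lesssim1$ types. Subscripts below refer to the ordering of the type, while $\pi$ keeps its original meaning. The profile of a type takes $a_j$ to be the point of $[0,1]$ nearest to $\log_R(1/\tau_j)/(q-1)$. Thus $\tau_j\approx R^{-(q-1)a_j}$.

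Write $\nabla_{\ge j}$ for the gradient in coordinates $j,\dots,d$. Consider matrices $H^j$ with rows indexed by $j,\dots,d$ and columns by $1,\dots,d$. Let $H^j_\square$ be the square block with columns $j,\dots,d$. When these blocks are invertible, define a $d\times d$ matrix $B$ by its rows:

$$B_j=\tau_j^{-1}\cdot\big(\text{first row of }(H^j_\square)^{-1}H^j\big).\tag{3}$$

It is lower triangular, with diagonal entries $1/\tau_j$.

For a cube $Q$ of side $\rho$, the *candidate set* $A(Q)$ consists of the $z\in Q$ for which there exist points $z^j$ and matrices $H^j$, $j=1,\dots,d$, satisfying:

- **(C1)** $|z^j-z|\le\Lambda\tau_j$.
- **(C2)** $H^j_\square$ is symmetric, $H^j_\square\succeq\Lambda^{-1}\tau_j^{-2}I$, $|B_j|\le\Lambda/\tau_j$, and $[\pi B^{-1}]_n\le\sigma$.
- **(C3)** $|\nabla_{\ge j}p_Q(z^j)|\le\Lambda(\rho^{s-1}+\tau_j^{-1})$ and $\|H^j-(\nabla_{\ge j}p_Q)'(z^j)\|\le\Lambda\rho^{s-2}$.

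This set is tame. It is determined by $p_Q$ and the type, without further queries.

### 3.4. The algorithm

**Algorithm 1: Refine-Then-Level**

For every chart and every type, with profile $a$:

1. Choose $t^*\in\{0,1/J,\dots,1\}$ minimizing $F_a$.
2. Retain all root cubes and fit $p_Q$ on each.
3. Replace every retained cube $Q$ by its children that meet $A(Q)$, and fit their polynomials. Do this while the side exceeds $R^{t^*}$.
4. For each final cube with $|\pi A(Q)|>0$, make $\lceil KR^{V_a(t^*)}\rceil$ level queries at independent uniform points of $\pi A(Q)$.

Output the best parameters seen.

## 4. Theoretical Analysis

**Theorem 4.1.** *Under the assumptions of Sec. 2.2,*

$$N(\varepsilon)=\varepsilon^{-E(n,d,s)+o(1)}.$$

*The lower bound requires of $\ell$ only that, near some point of $(1/4,3/4)^d$, each $l_i$ is smooth with nonzero gradient.*

The lower bound is proved in App. A.2. It builds a nonnegative function with many narrow wells such that no level set of $\ell$ passes near the bottom of two of them. One well is then deepened. The upper bound is proved in App. A.3. It shows that candidate sets are small, and that for some type they contain many near-optimal points.

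**Theorem 4.2.** *For integers $d\ge n\ge1$ and $s\ge3$:*

*(a) For one component,*

$$E(1,d,s)=\frac12-\frac{s-2}{2s}\cdot\frac{\binom{s-2}{d-1}}{\sum_{j=0}^{d-1}\binom{s-1}{j}}.$$

*(b) $E\le d/s-2(d-n)/s^2$, with equality when $d\le2n$.*

*(c) $E\le n/2$, with equality if and only if $d\ge ns$.*

*(d) For fixed $n,d$, we have $sE\to d$ as $s\to\infty$.*

The proof is in App. A.4. Part (c) has the form of a Sard-type threshold: hard systems of full strength exist exactly when there are enough parameters relative to the smoothness. Part (d) says that, for very smooth systems, the exact solver removes only a vanishing fraction of the exponent $d/s$.

## 5. Discussion

**When is it enough to search over local losses?** With an exact subroutine, A-BAD-BO would make level queries only. The complexity of that restricted model is elementary.

**Proposition 5.1.** *Under the assumptions of Sec. 2.2, the complexity using level queries alone is $\varepsilon^{-n/2+o(1)}$.*

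The proof is in App. A.5. By Theorem 4.2(c), this restriction loses nothing in the exponent precisely when components have, on average, at least $s$ parameters. For $n<d<ns$, parts (b) and (c) give $E<\min\{d/s,n/2\}$. Table 1 gives an example.

*Table 1. Query exponents for $n=1$ and $s=6$.*

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| System queries only | 1/3 | 1/2 | 2/3 | 5/6 | 1 |
| Level queries only | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Both | 5/18 | 3/8 | 35/78 | 91/186 | 1/2 |

**Smoothness alone does not give square-root regret.** The *attained cumulative regret* $\tilde R_T$ of Chen et al. (2024) sums, over $T$ iterations, the best loss found in the iteration minus $\min L$. Their schedule of $t$ samples at iteration $t$ uses $O(T^2)$ queries.

**Corollary 5.2.** *Under the assumptions of Sec. 2.2, consider any method making $O(T^2)$ queries of either kind in $T$ iterations. For each large $T$ there is $L\in\mathcal F_s$ on which $\tilde R_T\ge T^{1-2/E-o(1)}$ with probability at least $1/3$.*

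*Proof.* By Theorem 4.1, the budget is below $N(\varepsilon)$ for some $\varepsilon=T^{-2/E-o(1)}$. For some $L$, with probability at least $1/3$, even the best point seen is then more than $\varepsilon$ from optimal. On that event $\tilde R_T\ge T\varepsilon$. ∎

For $d\ge ns$ the bound is $T^{1-4/n-o(1)}$, which is polynomially larger than $\sqrt T$ once $n\ge9$. So the RKHS and sampling assumptions behind the near-$\sqrt T$ guarantee for A-BAD-BO cannot be replaced by $L\in\mathcal F_s$, even with an exact subroutine.

## 6. Conclusion

We have determined the query exponent of noiseless smooth system optimization with an exact inner solver. Searching over local losses alone attains it exactly when $d\ge ns$. The results concern small $\varepsilon$ at fixed dimension. We do not track how the constants depend on $d$, and we count queries rather than computation. The subpolynomial factors and the corresponding question for noisy systems remain open.

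## A. Proofs

The function $F_a(t)$ is Lipschitz in $(a,t)$, with a constant depending only on $d,s$. Rounding to multiples of $1/J$ therefore changes it by $O(1/J)$. The constants in all $O(1/J)$ terms below are independent of $J$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and has support in $(-2,2)^d$.

### A.1. Proof of Lemma 3.1

Consider one component. Near a regular point, the implicit function theorem gives a chart in which $l_i$ depends only on the first coordinate. Any compact set of regular points is covered by the images of $[-1,1]^{d_i}$ under finitely many such charts, where $d_i$ is the dimension of $\theta^{(i)}$.

There are finitely many critical points in the inner cube. Near each, the Morse lemma gives coordinates $u$ in which $l_i$ is a constant plus a nondegenerate quadratic form. Cover a small annulus $r/2\le|u|\le r$ by finitely many regular charts. Dilate them by $2^{-k}$ for $0\le k\le\lceil s\log_2R\rceil$. By homogeneity, $l_i$ still depends only on the first coordinate. The derivatives remain bounded, and only a ball of radius $CR^{-s}$ is left uncovered.

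The rest of the inner cube needs finitely many charts. Take products over the $n$ components and list their first coordinates first. ∎

### A.2. Proof of Theorem 4.1: lower bound

Round a maximizer of (1) to obtain $a_j=\alpha_j/J$, with integers $\alpha_1\le\dots\le\alpha_d$ and $\min F_a\ge sE-O(1/J)$. In this proof $K\ge12$ may be real. Put $R=K^J$, $\rho_i=K^i$ and $\lambda_j=K^{(s-2)\alpha_j}$.

**Step 1: a random tree.** A node $\nu$ at level $i\in\{J,\dots,0\}$ has a centre $c$, a cube $c+[-\rho_i,\rho_i]^d$, and a polynomial

$$P_\nu(w)=\sum_{j:\,\alpha_j\ge i}\lambda_j(w_j-c_j)^2.$$

The root has level $J$ and centre $0$. A node at level $i+1$ with centre $c$ has one child for each vector $\zeta$ satisfying

$$\zeta_j\in6\rho_i\mathbb Z\cap[-\rho_{i+1}/2,\rho_{i+1}/2]\ \text{ if }\alpha_j\le i,\qquad\zeta_j=0\ \text{ if }\alpha_j>i.$$

The child's centre is $c+\zeta+\xi$. The shifts $\xi_j$ are independent over nodes and coordinates, and uniform on $[-\delta_{ij},\delta_{ij}]$, where

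$$\delta_{ij}=\min\{\rho_i,\rho_i^{s-1}/\lambda_j\}.$$

The children's doubled cubes have disjoint interiors and lie in the parent's cube. Each coordinate with $\alpha_j\le i$ offers between $K/12$ and $K$ choices. Hence there are at least $R^{D_a(0)}/C$ leaves. With $t=i/J$, the number of leaves below a node at level $i+1$ is at most

$$K^{\sum_j(i+1-\alpha_j)_+}\le K^dR^{D_a(0)-D_a(t)}.\tag{4}$$

**Step 2: a nonnegative smooth function.** Give the root the parent polynomial $0$, and set

$$g(w)=\sum_\nu\chi\Big(\frac{w-c(\nu)}{\rho_{i(\nu)}}\Big)\big(P_\nu(w)-P_{\mathrm{parent}(\nu)}(w)\big).$$

Add the terms level by level. Each addition replaces the parent's polynomial, inside a child's doubled cube, by a convex combination of the two polynomials. It follows that $g\ge0$, and that $g=\sum_j\lambda_j(w_j-c_j)^2$ on the cube of a leaf with centre $c$.

For a node at level $i$ with centre $c$ and shift $\xi$,

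$$P_\nu-P_{\mathrm{parent}(\nu)}=\sum_{\alpha_j=i}\rho_i^{s-2}(w_j-c_j)^2-\sum_{\alpha_j>i}\lambda_j\xi_j\big(2(w_j-c_j)+\xi_j\big).$$

We have $\lambda_j|\xi_j|\le\rho_i^{s-1}$ and $|\xi_j|\le\rho_i$. So the $k$-th derivatives of the corresponding term of $g$ are at most $C\rho_i^{s-k}$. At most $J+1$ terms are supported at any point. Thus $|\nabla^kg|\le CR^{s-k}$ for $0\le k\le s$. The same bound holds, for each leaf centre $c$, for

$$g_c(w)=g(w)-\chi(2(w-c)),$$

whose minimum is $-1$.

**Step 3: disjoint shadows.** Let $m=d-n$. Let $\Gamma=[\Gamma_0\mid I_n]$, where $\Gamma_0$ is the $n\times m$ Cauchy matrix $(1/(k+j))_{k,j}$. All square submatrices of $\Gamma_0$ are invertible, so any $n$ columns $\Gamma_j$ of $\Gamma$ are independent. Introduce coordinates

$$x_k=\lambda_{m+k}^{-1/2}\sum_{j=1}^d\Gamma_{kj}\lambda_j^{1/2}w_j\quad(k\le n),\qquad y=(w_1,\dots,w_m).$$

The $\lambda_j$ are nondecreasing, so this linear map and its inverse have norm at most $C$.

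The *shadow* of a leaf is the set of $x$-coordinates of the ellipsoid $\sum_j\lambda_j(w_j-c_j)^2\le1$. If the shadows of $c$ and $\bar c$ meet, then

$$\Big|\sum_j\Gamma_j\lambda_j^{1/2}(c_j-\bar c_j)\Big|\le2\|\Gamma\|.\tag{5}$$

Suppose their last common ancestor has level $i+1$, and put $t=i/J$. Condition on all shifts except the shift $\xi$ of the level-$i$ ancestor of $c$. The variables $\lambda_j^{1/2}\xi_j$ are independent and uniform, with half-widths

$$\lambda_j^{1/2}\delta_{ij}=R^{qt-(q-1)|t-a_j|}.$$

Condition further on all but the $n$ widest. The corresponding columns of $\Gamma$ are independent, so (5) confines each remaining variable to an interval of length $C$. Its probability is therefore at most $CR^{-V_a(t)}$.

Join two leaves when their shadows meet. By (4), the expected average degree of this graph is at most $CK^dR^{D_a(0)-\min F_a}$. The exponent of $R$ here is nonnegative, since $F_a(0)=D_a(0)$. Fix an outcome whose average degree is at most this bound. Turán's theorem gives a set $\mathcal I$ of leaves with disjoint shadows and

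$$\#\mathcal I\ge K^{-d}R^{\min F_a}/C\ge R^{sE-O(1/J)}/C.\tag{6}$$

**Step 4: the hard systems.** Near a point where every $l_i$ is regular, choose a diffeomorphism $\Psi$ from $[-2,2]^d$ onto a subset of $(1/4,3/4)^d$ such that $\ell(\Psi(x,y))=\boldsymbol\ell_0+\kappa x$, with $\kappa>0$. Choose $C_0$ so that all the $g_c$ and $g$ are supported in $|(x,y)|_\infty\le C_0R$. Define

$$L_c\Big(\Psi\Big(\frac{(x,y)}{C_0R}\Big)\Big)=\kappa_0R^{-s}g_c(w),$$

and extend by zero. Define $L_0$ from $g$ in the same way. For a small constant $\kappa_0$, these functions belong to $\mathcal F_s$. Choose $R$ so that $\kappa_0R^{-s}=2\varepsilon$.

A system query distinguishes $L_c$ from $L_0$ for at most one $c\in\mathcal I$. The same holds for a level query. Indeed, a level set that meets the chart does so in a single slice with constant $x$. As $m\ge1$, this slice contains points outside the supports, so the minimum of $L_0$ on it is $0$. If $x$ is outside the shadow of $c$, then $g>1$ and $g_c>0$ wherever the two differ on the slice. Both the minimum and the set of minimizers are then unchanged.

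Fix the random seed of an algorithm with budget $N$ and run it on $L_0$. Its queries distinguish at most $N$ of the $L_c$. Its output is $\varepsilon$-optimal for at most one, because such a point must lie in that leaf's cube. On every other $L_c$ the run is identical and fails. Averaging over the seed and over $c\in\mathcal I$ gives $N+1\ge\frac23\#\mathcal I$. Now use (6) and let $J$ be arbitrarily large. ∎

### A.3. Proof of Theorem 4.1: upper bound

The first lemma bounds the size of candidate sets.

**Lemma A.1.** *For every type and every cube $Q$ of side $\rho=R^t$:*

*(a) $|\pi A(Q)|\lesssim\sigma R^{V_a(t)}$.*

*(b) The number of children of $Q$ that meet $A(Q)$ is $\lesssim K^{\#\{j:\,a_j<t+2/J\}}$.*

*Proof.* Put

$$M_j=\min\{\rho/\tau_j,\ 1+\tau_j\rho^{s-1}\}\approx R^{\mu_j(t)},\qquad M=\operatorname{diag}(M_j).$$

Let $\Pi$ be an orthogonal projection of rank $i$, with its range identified with $\mathbb R^i$. By (F1), for $u\in\Pi A(Q)$ we can tamely select a point $z(u)\in A(Q)$ with $\Pi z(u)=u$, together with $z^j(u)$ and $H^j(u)$ satisfying (C1)–(C3). With $z_Q$ the centre of $Q$, define

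$$\Phi(u)=\left(\frac{z-z_Q}{\rho},\ \Big(\frac{z^j-z}{\tau_j}\Big)_j,\ \Big(\frac{\nabla_{\ge j}p_Q(z^j)}{\rho^{s-1}+\tau_j^{-1}}\Big)_j\right).$$

Then $|\Phi|\lesssim1$, so $\int[\Phi']_i\lesssim1$ by (F2).

At a point of differentiability, take a direction $h\in\mathbb R^i$. Put $v=z'h$, $v^j=(z^j)'h$ and $\varphi=|\Phi'h|$. The definition of $\Phi$ gives

$$|v|\le\rho\varphi,\qquad|v^j-v|\le\tau_j\varphi,\qquad|(\nabla_{\ge j}p_Q)'(z^j)v^j|\le(\rho^{s-1}+\tau_j^{-1})\varphi.$$

In particular $|v^j|\le3\rho\varphi$, so (C3) gives $|H^jv^j|\lesssim(\rho^{s-1}+\tau_j^{-1})\varphi$. By (3) and (C2),

$$|B_jv|\le|B_jv^j|+|B_j||v-v^j|\lesssim(1+\tau_j\rho^{s-1})\varphi.$$

Also $|B_jv|\le|B_j||v|\lesssim(\rho/\tau_j)\varphi$. Hence $Y=M^{-1}Bz'$ satisfies $|Yh|\lesssim|\Phi'h|$ for all $h$, and so $[Y]_i\lesssim[\Phi']_i$.

Since $I_i=\Pi z'=\Pi B^{-1}MY$, we obtain $1\lesssim[\Pi B^{-1}M]_i[\Phi']_i$ almost everywhere. Integrating gives

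$$|\Pi A(Q)|\lesssim\sup_u[\Pi B^{-1}M]_i.\tag{7}$$

For $\Pi=\pi$, the right side is at most $\sigma[M]_n$. This proves (a).

For (b), the matrix $\operatorname{diag}(\tau_j)B$ is unit lower triangular with entries $\lesssim1$. Its inverse also has entries $\lesssim1$. So (7) gives $|\Pi A(Q)|\lesssim[\operatorname{diag}(\tau_jM_j)]_i$. By (F3) with $\delta=\rho/K$, the number of children met is

$$\lesssim\prod_j(1+K\tau_jM_j/\rho).$$

Every factor is at most $1+K$. If $a_j\ge t+2/J$, then, using $s\ge3$,

$$\tau_jM_j/\rho\le\tau_j+\tau_j^2\rho^{s-2}\lesssim K^{-(s-2)}\le K^{-1},$$

so that factor is $\lesssim1$. ∎

The second lemma finds near-optimal candidates without any nondegeneracy assumption on $L$.

**Lemma A.2.** *Let $\Lambda$ be a sufficiently large power of $\log R$, and let $R$ be large. Suppose $g(z_0)\le C$ for some $z_0\in[-R,R]^d$. Then there are a type and a tame set $X$ in the unit ball around $z_0$ such that $g\le C$ on $X$, $|\pi X|\gtrsim\sigma$, and $X\cap Q\subset A(Q)$ for every cube $Q$.*

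*Proof.* The implicit constants in this proof do not depend on $\Lambda$. Let $\mathcal T$ be the Taylor polynomial of $g$ at $z_0$, of degree $s-1$, and put

$$G(z)=\mathcal T(z)-g(z_0)+C_1|z-z_0|^2.$$

We have $G(z_0)=0$. Since $g\ge0$, a large constant $C_1$ makes $G>1$ on the unit sphere around $z_0$. On the ball, $G-g$ and its first two derivatives are bounded by $C$. In particular, $|\nabla G|\le CR^{s-1}$ and $\|\nabla^2G\|\le CR^{s-2}$ there.

**Step 1: nested slices.** Put $k_0=\lceil s\log_2R\rceil+3$ and $\Delta_j=k_0^{-j}$. Start with the height $\eta_0=1$, the point $b_0=z_0$, and the component $U_0$ of $\{G<1\}$ containing $z_0$. This component lies in the unit ball. Let $W_0$ be a single point.

Stage $j$ chooses the $j$-th coordinate, constants $\eta_j$ and $\tau_j$, and a tame set $W_j\subset[0,1]^j$ of measure $\gtrsim1$. It also gives tame families $b_j\in U_j$, indexed by $W_j$, with

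$$G(b_j)\le\eta_j-\Delta_j.$$

Here $U_j$ is a component of $\{G<\eta_j\}$ within an affine subspace on which the coordinates before $j$ are fixed.

To carry out stage $j$, take $w\in W_{j-1}$. Let $\Sigma$ be the affine subspace through $b=b_{j-1}(w)$ on which the coordinates already chosen are fixed. For $1\le k\le k_0$, let $U^k$ be the component containing $b$ of

$$\Sigma\cap\{G<\eta_{j-1}-\Delta_{j-1}+k\Delta_j\}.$$

These sets increase with $k$ and lie in $U_{j-1}$. The gradient bound puts their diameters in $[R^{-s},2]$ for large $R$. So some $k<k_0$ satisfies $\operatorname{diam}U^{k+1}\le2\operatorname{diam}U^k$.

As $U^k$ is connected, its projection onto some unused coordinate contains a closed interval whose length $\tau_j$ is a power of two with

$$\tau_j\le\operatorname{diam}U^{k+1}\le C\tau_j.$$

There are $O(\log^2R)$ possibilities for $k$, the coordinate and $\tau_j$. Restrict $w$ to a tame subset of measure $\gtrsim1$ on which one choice works, and call that coordinate $j$. Let $W_j$ be this subset times $[0,1]$. Set $U_j=U^{k+1}$, and let $\eta_j$ be its defining height.

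Select the left endpoint $\psi_j(w)$ of the interval tamely. For $w_j\in[0,1]$, select $b_j\in U^k$ whose $j$-th coordinate is $\psi_j(w)+\tau_jw_j$. This completes the stage.

After stage $d$, put $z(w)=b_d(w)$. It lies in every $U_j$, so $g(z(w))\le C$. Its Jacobian $Z=z'$ is lower triangular with diagonal $(\tau_j)$. The sets $U_j$ are nested, so $\tau_j\le C\tau_i$ for $i\le j$.

**Step 2: the points $z^j$.** At stage $j$, let $\delta=\operatorname{diam}U_j$. Tamely select a minimizer $z^j$ of

$$G(\cdot)-\frac{\Delta_j}{2\delta^2}|\cdot-b|^2$$

on $\overline{U_j}$. This function is at most $\eta_j-\Delta_j$ at $b$, and at least $\eta_j-\Delta_j/2$ on the boundary of $U_j$ in $\Sigma$. Hence the minimizer is interior. With $H^j=(\nabla_{\ge j}G)'(z^j)$, the first- and second-order conditions give

$$|\nabla_{\ge j}G(z^j)|\le\tau_j^{-1},\qquad H^j_\square\succeq\Delta_j\delta^{-2}I,\qquad\|(H^j_\square)^{-1}\|\lesssim\tau_j^2.\tag{8}$$

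The bound on $\nabla^2G$ now yields $\tau_j\gtrsim R^{1-q}$. The point $z^j$ depends only on $w_1,\dots,w_{j-1}$. It agrees with $z(w)$ in the coordinates before $j$, and $|z^j-z|\le C\tau_j$.

**Step 3: the matrix $B$.** The maps $(z^j-z)/\tau_j$ and $\tau_j\nabla_{\ge j}G(z^j)$ are bounded and tame on $W_d$. By the one-dimensional case of (F2) and Fubini's theorem, their partial derivatives have $L^1$ norm at most $C$. Markov's inequality gives a tame subset of measure $\gtrsim1$ on which, for all $j$,

$$\|(z^j)'-Z\|\lesssim\tau_j,\qquad\|H^j(z^j)'\|\lesssim\tau_j^{-1}.\tag{9}$$

Work on this subset. Column $j$ of $(z^j)'$ vanishes, so column $j$ of $Z$ has norm $\lesssim\tau_j$. Thus $Z=\tilde Z\operatorname{diag}(\tau_j)$, where $\tilde Z$ is unit lower triangular and $\|\tilde Z\|,\|\tilde Z^{-1}\|\lesssim1$.

Define $B$ by (3), and write

$$B_jZ=B_j(z^j)'+B_j\big(Z-(z^j)'\big).$$

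The first term has norm $\lesssim1$ by (8) and (9). The rows of $Z-(z^j)'$ before $j$ vanish, and $B_j$ has no entries after $j$. So the second term is $\tau_j^{-1}$ times row $j$ of that difference, and it also has norm $\lesssim1$.

The matrix $BZ$ is therefore unit lower triangular, with $\|BZ\|,\|(BZ)^{-1}\|\lesssim1$. From $B=(BZ)\operatorname{diag}(\tau_j^{-1})\tilde Z^{-1}$ and $\pi Z=\pi B^{-1}(BZ)$, we obtain

$$|B_j|\lesssim\max_{i\le j}\tau_i^{-1}\lesssim\tau_j^{-1},\qquad[\pi B^{-1}]_n\approx[\pi Z]_n.\tag{10}$$

**Step 4: volume.** The singular values of $Z$ are $\gtrsim R^{1-q}$ and $\lesssim1$. We may therefore pass to a tame subset $W$ of measure $\gtrsim1$ on which:

- $\sigma/2<[\pi B^{-1}]_n\le\sigma$ for one power of two $\sigma\in[R^{-sn},R]$;
- one fixed $n\times n$ minor of $\pi Z$ has absolute value $\gtrsim\sigma$.

By Fubini's theorem, we can fix the $d-n$ variables outside this minor so that the resulting section of $W$ has measure $\gtrsim1$. Applying (F2) to $\pi z$ on that section shows that $X=z(W)$ satisfies $|\pi X|\gtrsim\sigma$.

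Finally, let $z\in X\cap Q$. For sufficiently large $\Lambda$, the widths lie in the permitted range, and Step 2 and (10) give (C1) and (C2). Each $z^j$ lies in the unit ball around $z_0$, and hence within distance $2$ of $Q$. Thus (2), (8) and the bounds on $G-g$ give (C3). ∎

**Correctness of Algorithm 1.** Take the chart containing $z_0$ and the type from Lemma A.2. At most $C$ cubes of side $R^{t^*}$ meet the unit ball. One of them, $Q$, therefore has $|\pi(X\cap Q)|\gtrsim\sigma$. This cube and all its ancestors are retained.

By Lemma A.1(a), each level query for $Q$ falls in $\pi(X\cap Q)$ with probability $\gtrsim R^{-V_a(t^*)}$. Since $K$ grows faster than every power of $\log R$, at least one does so with probability tending to $1$. The returned loss is then at most $\min L+CR^{-s}$.

**Query count.** Fix any chart and type. In Lemma A.1(b), index $j$ contributes a factor $K$ only at parent scales $t>\max\{t^*,a_j-2/J\}$. There are at most $J(1-\max\{t^*,a_j\})+3$ such scales. So the number of retained cubes is $\lesssim K^{3d}R^{D_a(t^*)}$.

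There are $\lesssim1$ charts and types. The total number of queries is therefore

$$\lesssim K^{3d+1}R^{\max_aF_a(t^*(a))}\le R^{sE+O(1/J)}.$$

Choose the least $K$ with $CR^{-s}\le\varepsilon$. Since $J$ was arbitrary, $N(\varepsilon)\le\varepsilon^{-E-o(1)}$. ∎

### A.4. Proof of Theorem 4.2

Take profiles to be sorted in nondecreasing order.

**(a)** Put $u_k=\sum_{j=0}^{k-2}\binom{s-2}{j}$, so that $u_1=0$. For every $k\ge1$,

$$(k-1)(u_k+u_{k+1})=2\sum_{j\le k}u_j+(s-2)u_k.$$

This is trivial for $k=1$. Subtracting consecutive cases reduces it to $k\binom{s-2}{k}=(s-1-k)\binom{s-2}{k-1}$.

For $1\le k\le d$, set

$$a_k^*=\frac{2u_k}{u_d+u_{d+1}},\qquad t_k=\frac{u_k+u_{k+1}}{u_d+u_{d+1}},$$

and put $t_0=0$ and $\gamma=d-\sum_ja_j^*$. Then $t_d=1$, and $t_k$ is the midpoint of $a_k^*$ and $a_{k+1}^*$ for $1\le k<d$. The identity above becomes

$$(k-1)t_k=\sum_{j\le k}a_j^*+(q-1)a_k^*.\tag{11}$$

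*Upper bound.* Let $a$ be any profile. If $a_j>a_j^*$ for all $j$, then $F_a(0)\le\gamma$. Otherwise, let $k$ be the largest index with $a_k\le a_k^*$. Every $a_j$ is then at distance at least $t_k-a_k^*$ from $t_k$. By (11),

$$F_a(t_k)\le k(1-t_k)+\sum_{j>k}(1-a_j^*)+t_k+(q-1)a_k^*=\gamma.$$

*Lower bound.* On $[t_{k-1},t_k]$, the function $F_{a^*}$ is at least the concave function

$$h_k(t)=D_{a^*}(t)+qt-(q-1)|t-a_k^*|.$$

Equation (11) gives $h_k(t_k)=\gamma$. We also have $h_1(0)=\gamma$, and $h_k(t_{k-1})=h_{k-1}(t_{k-1})=\gamma$ for $k\ge2$. Hence $F_{a^*}\ge\gamma$ on $[0,1]$.

Taking $k=d$ in (11) now gives

$$sE(1,d,s)=\gamma=1+\frac{(s-2)u_d}{u_d+u_{d+1}}.\tag{12}$$

The stated formula follows from $u_{d+1}-u_d=\binom{s-2}{d-1}$ and $u_d+u_{d+1}=\sum_{j<d}\binom{s-1}{j}$.

**(b)** Let $S$ be the sum of the $n$ largest $a_j$. Then $F_a(0)\le d-S$ and $F_a(1)=n+(q-1)S$. Averaging with weights $(q-1)/q$ and $1/q$ gives $\min F_a\le d-(d-n)/q$, which is the upper bound.

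Concatenating profiles shows that

$$E(n_1+n_2,d_1+d_2,s)\ge E(n_1,d_1,s)+E(n_2,d_2,s).\tag{13}$$

By (a), $E(1,1,s)=1/s$ and $E(1,2,s)=2/s-2/s^2$. For $d\le2n$, apply (13) to $2n-d$ copies of the first and $d-n$ copies of the second.

**(c)** We always have $F_a(1)\le nq$. Suppose $d\ge ns$, and take $d-n$ entries equal to $0$ and $n$ entries equal to $1$. Then

$$F_a(t)\ge(d-n)(1-t)+n\big(q-(s-1)(1-t)\big)=nq+(d-ns)(1-t)\ge nq.$$

Conversely, suppose $E=n/2$. The maximum in (1) is attained, so some profile has $F_a\ge nq$ throughout $[0,1]$. Evaluating at $t=1$ shows that at least $n$ entries equal $1$. Let $k\le d-n$ be the number of other entries. For $t<1$ close to $1$,

$$F_a(t)=nq+\big(k-n(s-1)\big)(1-t).$$

Thus $d-n\ge k\ge n(s-1)$.

**(d)** For $d\ge2$, we have $u_{d+1}/u_d\sim s/(d-1)$ as $s\to\infty$. So (12) tends to $d$, as it trivially does for $d=1$. Use (13) for the lower bound at general $n$, and (b) for the upper bound. ∎

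### A.5. Proof of Proposition 5.1

*Upper bound.* The gradient of $L$ vanishes at an interior minimizer. Every point within $c\sqrt\varepsilon$ of it is therefore $\varepsilon$-optimal. Apply Lemma 3.1 with $R^{-s}$ of order $\varepsilon$. In each chart, make level queries on a grid in $[-1,1]^n$ whose spacing is a small multiple of $\sqrt\varepsilon$. One of these level sets contains an $\varepsilon$-optimal point. The cost is $O(\varepsilon^{-n/2}\log^n(1/\varepsilon))$.

*Lower bound.* In the chart from Step 4 of App. A.2, define

$$L(\Psi(x,y))=\kappa_0\,\chi(x,y)\big(|x-x_0|^2-r^2\big),\qquad\kappa_0r^2=2\varepsilon,$$

and extend by zero. For a small constant $\kappa_0$ and $x_0\in[-1/2,1/2]^n$, this function belongs to $\mathcal F_s$ and has minimum $-2\varepsilon$.

A level query that misses the chart, or has $|x-x_0|>r$, returns the value $0$ and a set of minimizers that does not depend on $x_0$. An $\varepsilon$-optimal output must have $|x-x_0|<r$. We can choose $\Omega(r^{-n})$ centres $x_0$ with disjoint closed balls of radius $r$. The counting argument at the end of App. A.2 then gives a lower bound of $\Omega(\varepsilon^{-n/2})$ queries. ∎
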